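\documentclass{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\uJ}{\underline J}
\newcommand{\uP}{\underline P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Safe Last-Iterate Learning in Constrained POMDPs\\ at a Nearly Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning in an unknown discounted constrained partially observable Markov decision process (CPOMDP) with $A$ actions and $O$ observations. The existing finite-time guarantee assumes a value-estimation oracle and bounds suboptimality and constraint violation on average, up to an error floor. We give an algorithm that needs no oracle and no coverage condition. Given a strictly feasible baseline, with high probability all of its policies are feasible, \emph{whether or not the filter is stable}. If the filter contracts by a factor $\theta$ per step, the $k$-th policy is also within $k^{-1/p}$ of optimal, up to problem-dependent and logarithmic factors, where
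\[
p=\max\Big\{2,\ \frac{\log(AO/\theta^2)}{\log(1/(\gamma\theta))}\Big\}
\]
and $\gamma$ is the discount factor. This exponent is minimax optimal among problems with a given product $AO$. A recursive moment-matching construction shows that, for each individual pair $(A,O)$, it is optimal up to an additive term of order $\log\log(AO)$.
\end{abstract}

\section{Introduction}

A partially observable Markov decision process (POMDP) describes an agent that acts on noisy signals of a hidden state. Adding a budget on the expected cumulative cost gives a constrained POMDP (CPOMDP). When the model is unknown, one would like the budget to hold throughout learning, and the policy currently in use to improve as data accumulate.

Most CPOMDP theory concerns planning with a model or a simulator \citep{lee,khonji}. For unconstrained learning, a line of work treats a window of recent actions and observations as a \emph{superstate} and controls the resulting error through filter stability \citep{kara,cayci,anjarlekar,jordan,huang}. The finite-sample bounds in this line rely on conditions such as persistent exploration, concentrability, or strictly positive kernels.

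The closest work is that of \citet{zaccaria}, who bring superstates to CPOMDPs. Their Theorem~1 assumes a filter that contracts by a factor $\theta$, a Slater condition, and an oracle that estimates all superstate action values to accuracy $\delta_{\rm est}$. With window length $l$, it bounds the average optimality gap and the average violation of $K$ primal--dual iterates by terms of order $\theta^l+\delta_{\rm est}+K^{-1/2}$. Under a further assumption on the critic, they obtain a sample complexity of order $\eps^{-4}$ for getting within $\eps$ of a window-dependent floor. They leave open the coverage needed by the oracle, last-iterate guarantees with safe exploration, and weaker forms of filter stability. We address all three.

With full observations, safe exploration from a known baseline is well studied \citep{liu21,bura,li}. So are guarantees for constrained problems that allow no cancellation between iterates \citep{muller,tran}, and bounds for every iterate are known without constraints \citep{liu24}. Three difficulties arise under partial observability. First, a confidence set for the superstate model certifies safety only if the assumed contraction rate is correct, which the learner may be unable to verify. Second, the window must grow with the data, and each longer window has to be explored without spoiling the current policy. Third, the standard lower bounds exploit either the $A^l$ action sequences \citep{bubeck,krishnamurthy} or the $O^l$ observation sequences. They do not show that the product $(AO)^l$ is necessary.

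\paragraph{Contributions.}
\begin{enumerate}
\item We give an oracle-free algorithm that is feasible in every episode on every CPOMDP with a known strictly feasible baseline. The gap of each iterate is bounded by a statistical term and an averaged window error (Theorem~\ref{thm:main}). For a fixed window, this replaces the conditional $\eps^{-4}$ sample bound by an unconditional $\eps^{-2}$ bound.
\item Under a condition weaker than uniform filter stability, growing windows remove the floor and give the rate $k^{-1/p}$ (Corollary~\ref{cor:rate}). We also treat an unknown baseline and an unknown contraction rate (Corollary~\ref{cor:unknown}).
\item We prove lower bounds under the assumptions of \citet{zaccaria}. They show that the exponent is governed by the product $AO$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Notation.} We write $[x]_+=\max\{x,0\}$, and $\|\cdot\|_{\rm TV}$ is half the $\ell_1$ norm. Logarithms are natural unless a base is shown. The symbol $\lesssim$ hides constants and polylogarithmic factors in the displayed parameters and in the inverse failure probability.

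\section{CPOMDP}

A CPOMDP has finite state, action and observation sets $\mathcal S,\cA,\cO$, with $A=|\cA|\ge2$ and $O=|\cO|$. The initial state is drawn from a fixed law. At time $t\ge0$ the agent sees $o_t\sim\mathbb O(\cdot\mid s_t)$, chooses $a_t$, and receives a reward $r_t=r(s_t,a_t)$ and a cost $c_t=c(s_t,a_t)$ in $[0,1]$. Then $s_{t+1}\sim\mathbb P(\cdot\mid s_t,a_t)$. The discount factor is $\gamma\in(0,1)$, and $\Gamma:=1/(1-\gamma)$.

\paragraph{Histories and policies.} A policy maps each history $h_t=(o_0,a_0,\dots,o_t)\in\cH_t$ to a distribution on $\cA$. A history is \emph{reachable} if some policy gives it positive probability. In that case $b^h$ denotes the posterior of the current state. For $u\in\{r,c\}$, let
\[
V_u^\pi:=\E_\pi\sum_{t\ge0}\gamma^tu_t,\qquad J_u(\pi):=(1-\gamma)V_u^\pi\in[0,1].
\]
The mixture $(1-\alpha)\pi+\alpha\pi'$ selects one of its components at time $0$ and follows it. It is equivalent to a single history-dependent policy, and its values are the corresponding averages.

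\paragraph{Objective.} A policy is \emph{feasible} if $V_c^\pi\le d^o$. Let $\pi^\star$ maximize $V_r^\pi$ among all feasible history-dependent policies (for existence, see \citealp[Appendix~B]{zaccaria}). Write $V^\star$ and $J^\star$ for its reward values.

\begin{assumption}[Slater Condition]\label{ass:slater}
A baseline policy $\tilde\pi$ satisfies $V_c^{\tilde\pi}\le d^o-\xi^o$, where $0<\xi^o\le d^o\le\Gamma$.
\end{assumption}

We normalize $d:=(1-\gamma)d^o$ and $\xi:=(1-\gamma)\xi^o\le1$.

\paragraph{Interaction.} In episode $k=1,2,\dots$, the learner chooses a policy $\pi^k$ from past data and observes the observations, actions, rewards and costs of one finite rollout. It knows $\cA,\cO,\gamma,d^o$, and nothing about $\mathcal S$ or the kernels. It also knows $\tilde\pi$ and $\xi^o$. Some such knowledge is needed for the first episode to be feasible; Corollary~\ref{cor:unknown}(a) covers an unknown $\tilde\pi$.

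\section{Finite-window Approximation}

We first measure what a window forgets. We then describe a finite model whose values bracket the true ones.

\subsection{Superstates and the Window Error}

Fix $l\ge0$. The superstate $g_t$ is $(o_{t-l},a_{t-l},\dots,o_t)$ for $t\ge l$, and $h_t$ for $t<l$. We call $x_t:=(g_t,a_t)$ a \emph{pair}. The \emph{outcome} of step $t$ is
\[
y_t:=(R_t,C_t,o_{t+1})\in\mathcal Y:=\{0,1\}^2\times\cO,
\]
where the learner draws $R_t\sim{\rm Bernoulli}(r_t)$ and $C_t\sim{\rm Bernoulli}(c_t)$. Its law given $(h_t,a_t)=(h,a)$ is denoted $P(\cdot\mid h,a)$ and does not depend on the policy.

To treat the initial observation in the same way, we add a step $t=-1$ with pair $x_{-1}=\varnothing$ and outcome $(0,0,o_0)$. Steps have weights $\omega_{-1}=1$, $\omega_t=\gamma^t$ for $t\ge0$, and $\omega_\infty=0$. Let $\cX$ be the set of pairs. Put $|\varnothing|=0$ and $|x|=t$ for $x\in\cH_t\times\cA$. The discounted number of pairs is
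\[
D_l:=\sum_{x\in\cX}\gamma^{2|x|}=1+AO\sum_{t=0}^l(\gamma^2AO)^t .
\]

For $x=(g,a)$, let $\beta(x)$ be the supremum of $\|P(\cdot\mid h,a)-P(\cdot\mid h',a)\|_{\rm TV}$ over reachable $h,h'$ with superstate $g$. Set $\beta(x)=0$ if there are none, and $\beta(\varnothing)=0$. Note that $\beta(x)=0$ when $|x|<l$. The \emph{window error} is
\[
\Delta_l:=\sup_\pi\ \E_\pi\sum_{t\ge l}\gamma^t\beta(x_t).
\]
Our main theorem places no condition on $\Delta_l$. For rates, we assume that for some $\theta\in(0,1]$ and $C_0\ge1$,
\begin{equation}\label{eq:decay}
\Delta_l\le C_0\Gamma(\gamma\theta)^l\qquad\text{for all }l\ge0 .
\end{equation}
We compare this with the hypothesis of \citet{zaccaria}, whose $1-\kappa$ is our $\theta$.

\begin{assumption}[Uniform Filter Stability]\label{ass:filter}
For some $\theta\in(0,1)$, appending a common $(a,o)$ to any two histories $h,h'$ gives $\|b^{(h,a,o)}-b^{(h',a,o)}\|_{\rm TV}\le\theta\|b^h-b^{h'}\|_{\rm TV}$.
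\end{assumption}

The law $P(\cdot\mid h,a)$ is the image of $b^h$ under a Markov kernel. Hence Assumption~\ref{ass:filter} gives $\beta\le\theta^l$, and \eqref{eq:decay} holds with $C_0=1$.

The converse fails. Suppose the sensor shows the state with probability $1-\theta$ and is blank otherwise. Then $\beta(x_t)=0$ unless the whole window is blank, so \eqref{eq:decay} holds for any transition kernel. If the state is random and never moves, Assumption~\ref{ass:filter} is false. Note also that every CPOMDP satisfies \eqref{eq:decay} with $\theta=C_0=1$.

\subsection{Approximating a CPOMDP with a Killed Superstate CMDP}

A \emph{lower kernel} assigns to each pair $x$ a sub-probability vector $\uP(\cdot\mid x)$ on $\mathcal Y$. Its missing mass is $\zeta(x):=1-\sum_y\uP(y\mid x)$. We call $\uP$ \emph{admissible} if the following hold coordinatewise. Each nonzero $\uP(\cdot\mid g,a)$ is at most some convex combination of the laws $P(\cdot\mid h,a)$, over reachable $h$ with superstate $g$. The vector $\uP(\cdot\mid\varnothing)$ is at most the law of $y_{-1}$.

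The \emph{killed model} draws $y_t$ from $\uP(\cdot\mid x_t)$, and dies with the remaining probability $\zeta(x_t)$. Let $T\in\{-1,0,\dots,\infty\}$ be the step of death. Rewards and costs are $R_t,C_t$ for $t<T$ and zero afterwards. Let $\uJ_u(\pi)$ be the normalized values in this model, and define the \emph{width} $w(\pi):=\E[\omega_T]\in[0,1]$. A superscript $<$ restricts the sum defining a value to $0\le t<l$. The symbol $\E_\pi$ always refers to the true CPOMDP.

\paragraph{Policy transfer.} The killed model is accurate up to its width and the window error. On the first $l$ steps, the window error plays no role.

\begin{proposition}[Policy Transfer]\label{prop:transfer}
If $\uP$ is admissible, then for every policy $\pi$, $u\in\{r,c\}$ and $H\ge0$:
\begin{enumerate}[label=(\alph*)]
\item $\uJ_u(\pi)-\Delta_l\le J_u(\pi)\le\uJ_u(\pi)+w(\pi)+\Delta_l$;
\item $\uJ_c^<(\pi)\le J_c^<(\pi)\le\uJ_c^<(\pi)+w(\pi)$;
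\item $w(\pi)\le\Delta_l+\gamma^H+\E_\pi\sum_{t=-1}^{H-1}\omega_t\zeta(x_t)$.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:transfer}, is a coupling form of the simulation lemma of \citet{kearns}.

\paragraph{Optimistic planning.} Consider the problem
\begin{equation}\label{eq:lp}
\max_\pi\ \uJ_r(\pi)+w(\pi)\qquad\text{s.t.}\qquad\uJ_c(\pi)\le d .
\end{equation}
This is a finite constrained MDP (CMDP) on the superstates, in which death yields reward $1$ and cost $0$ forever. In a finite discounted CMDP, stationary policies realize the occupancy measures of all history-dependent policies, and these measures form a polytope \citep[Chapter~3]{altman}. So \eqref{eq:lp} is a linear program, and when feasible it is solved by a stationary superstate policy. The rewarding absorbing state comes from \citet{brafman}, and optimistic linear programs for CMDPs appear in \citet{efroni}.

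\begin{proposition}[Optimism]\label{prop:opt}
If $\uP$ is admissible and $\Delta_l\le\xi$, then \eqref{eq:lp} is feasible, and every solution $\sigma$ satisfies $J^\star-J_r(\sigma)\le w(\sigma)+3\Delta_l/\xi$.
\end{proposition}

\section{Algorithm}

The algorithm takes a failure probability $\delta\in(0,1)$ and window lengths $l_1,l_2,\dots$. Phase $m\ge1$ has $K_m=2^m$ episodes, with rollouts of length $H_m=\lceil\Gamma\log K_m\rceil$. Set
\begin{equation}\label{eq:par}
L_m:=\log_2\frac{5(AO)^{l_m+2}K_m^3}{\delta},\qquad
\eps_m:=56\,O\,\Gamma\sqrt{\frac{D_{l_m}L_m^3}{K_m}} .
\end{equation}
We drop the index $m$ within a phase. Note that $\gamma^H\le1/K\le\eps$.

Each episode mixes an \emph{anchor}, which has slack $\eps$ in the constraint, with an optimistic \emph{proposal} $\sigma$. An episode in which the mixture selects $\sigma$ is a \emph{probe}. Episode-level mixing with a safe policy is used by \citet{li}, and computable policy certificates by \citet{dann}.

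\subsection{Model Estimation}

From each probe we record only the outcome of the \emph{first} visit to each pair. This matters because rewards and costs within a rollout may be strongly dependent through the hidden state. Let $N(x)$ be the number of outcomes recorded at $x$ in the current phase, and let $\hat P(\cdot\mid x)$ be their empirical law. Set
\[
\uP(y\mid x):=\Big[\hat P(y\mid x)-\sqrt{L/N(x)}\Big]_+,
\]
with $\uP(\cdot\mid x)=0$ if $N(x)=0$. A proposal is a stationary solution $\sigma$ of \eqref{eq:lp}, or the uniform policy if \eqref{eq:lp} is infeasible. The proposal, its kernel and its width $w=w(\sigma)$ are kept fixed for
\[
n:=\big\lceil\gamma^{2l}L/\bar w^2\big\rceil\ \text{ probes},\qquad\text{where }\bar w:=\max\{w,\eps\}.
\]

\subsection{Cost Certificate}

We bound the cost of the first $l$ steps from the model, and the later cost from rollouts. Neither bound involves $\Delta_l$. Each probe yields
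\[
Z:=(1-\gamma)\sum_{l\le t<H}\gamma^tc_t\in[0,\gamma^l].
\]
Let $\bar Z_i$ be the mean of $Z$ over the first $i$ probes of $\sigma$, with $\bar Z_0=0$. With $\eta_i:=\gamma^l\sqrt{L/(i+1)}$, the \emph{certificate} is
\[
\chi_i:=\min\Big\{1,\ \max\big\{\bar w,\ \uJ_c^<(\sigma)+w+\bar Z_i+\eta_i+\eps-d\big\}\Big\}.
\]

\begin{algorithm}[h]
\caption{Certified Optimistic Probing}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} baseline $\tilde\pi$, margin $\xi$, failure probability $\delta$, windows $(l_m)$
\State \textbf{Initialize:} $(\sigma^\circ,\chi^\circ)\gets(\tilde\pi,1)$
\For{$m=1,2,\dots$}
\If{$\eps>\xi$} play $\tilde\pi$ for $K$ episodes
\Else
\State $\lambda\gets\min\{1,(\chi^\circ+\eps)/\xi\}$; set the anchor $\bar\pi\gets(1-\lambda)\sigma^\circ+\lambda\tilde\pi$
\State Clear the data, compute a proposal $\sigma$, and set $i\gets0$
\For{each of the $K$ episodes}
\State Play $\pi^k=(1-\alpha)\bar\pi+\alpha\sigma$, where $\alpha=\eps/(2\chi_i)$\label{line:play}
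\State If the episode was a probe, record it and set $i\gets i+1$
\State If $i=n$, compute a new proposal and set $i\gets0$
\EndFor
\State $(\sigma^\circ,\chi^\circ)\gets$ a pair $(\sigma,\chi_i)$ with least $\chi_i$ among those used in line~\ref{line:play} in this phase
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Remark.} Each $\pi^k$ mixes the baseline with at most two stationary superstate policies. Each proposal requires one linear program with at most $2(AO)^{l+1}$ variables. For the windows of Corollary~\ref{cor:rate}, this is at most $2(AO)^2(k+1)$.

\section{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with any window lengths on any CPOMDP satisfying Assumption~\ref{ass:slater}. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item $V_c^{\pi^k}\le d^o$ for every $k\ge1$.
\item For every $m\ge2$ and every episode $k$ of phase $m$,
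\[
V^\star-V_r^{\pi^k}\le\frac{37}{(1-\gamma)^2\xi^o}\big(\eps_{m-1}+\eps_m+\Delta_{l_{m-1}}+\Delta_{l_m}\big).
\]
\end{enumerate}
\end{theorem}

For a constant window and under Assumption~\ref{ass:filter}, part (b) reads
\[
V^\star-V_r^{\pi^k}\lesssim\frac1{(1-\gamma)^3\xi^o}\Big(O\sqrt{(l+1)^3D_l/k}+(\gamma\theta)^l\Big).
\]
The factor in front is the one in Theorem~1 of \citet{zaccaria}. Here, however, $k$ counts rollouts rather than oracle calls, the bound holds for each iterate, the floor gains a factor $\gamma^l$, and there is no violation.

Growing windows remove the floor. For $\Lambda\ge2$, define
\[
p(\Lambda):=\max\Big\{2,\frac{\log(\Lambda/\theta^2)}{\log(1/(\gamma\theta))}\Big\}
=2+\frac{[\log(\gamma^2\Lambda)]_+}{\log(1/(\gamma\theta))},\qquad p:=p(AO).
\]

\begin{corollary}[Last-Iterate Rate]\label{cor:rate}
Suppose that Assumption~\ref{ass:slater} and \eqref{eq:decay} hold, and take $l_m=\lceil\log K_m/\log(AO/\theta^2)\rceil$. With probability at least $1-\delta$, every $\pi^k$ is feasible and
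\begin{equation}\label{eq:rate}
V^\star-V_r^{\pi^k}\lesssim\frac{C_0+AO^2}{(1-\gamma)^3\xi^o}\,k^{-1/p}.
\end{equation}
\end{corollary}

Averaging over $k\le K$ gives an average gap of order $K^{-1/p}$ and zero average violation on the same event. By Theorem~\ref{thm:main}(a), a wrong guess of $\theta$ affects only the rate.

For comparison, \citet[Corollary~1]{jordan} treat unconstrained POMDPs with strictly positive kernels. Their accuracy exponent is at least $2+2\log(AO)/\log(1/\theta)$, so its excess over $2$ is more than twice ours. Their method uses a single trajectory, whereas ours uses resets.

\begin{corollary}[Unknown Inputs]\label{cor:unknown}
Under Assumption~\ref{ass:slater}, each of the following can be achieved with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item Suppose Assumption~\ref{ass:filter} holds, $\theta$ and $\xi^o$ are known, and $\tilde\pi$ is unknown. There is $K_0$ with $K_0^{1/p}\lesssim AO^2/((1-\gamma)^2\xi^o)$ such that $\pi^k$ is feasible for all $k>K_0$, and \eqref{eq:rate} holds for all $k\ge2K_0$.
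\item Suppose $\tilde\pi$ and $\xi^o$ are known, and $\theta$ and $C_0$ are unknown. Given a budget of $K$ episodes, every episode is feasible. The returned policy is feasible and obeys \eqref{eq:rate} with $k=K$, for every $(\theta,C_0)$ satisfying \eqref{eq:decay}.
\end{enumerate}
\end{corollary}

Part (a) uses only the two assumptions of \citet{zaccaria} and the parameters that enter their step sizes. The next result holds under the same two assumptions.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $\gamma,\theta\in(0,1)$, $A\ge2$ and $O\ge1$. There are $c_1>0$ and $p_-$, depending only on these parameters, with
\[
p_-\ge p(\max\{A,O\})\qquad\text{and}\qquad p_-\ge p(AO)-C_{\gamma,\theta}\log\log(8AO),
\]
for which the following holds. Let $\xi^o\in(0,1/2]$ and let $K$ be sufficiently large. For every learner that returns a policy $\hat\pi$ after $K$ episodes, some CPOMDP satisfying Assumptions~\ref{ass:slater} and~\ref{ass:filter} has
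\[
\E\big[V^\star-V_r^{\hat\pi}\big]+\frac1{2\xi^o}\big[\E V_c^{\hat\pi}-d^o\big]_+\ge\frac{c_1}{\xi^o}K^{-1/p_-}.
\]
Here $C_{\gamma,\theta}$ depends only on $\gamma$ and $\theta$. The learner may know the baseline, use rollouts of any length, and explore unsafely.
\end{theorem}

Taking $\hat\pi$ to be the uniform mixture of the iterates shows that the bound also applies to the averaged criteria of \citet{zaccaria}. For $O=1$ it matches \eqref{eq:rate} in $K$ and $\xi^o$ up to logarithms. Thus, for each integer $\Lambda\ge2$, the minimax exponent over problems with $AO\le\Lambda$ is exactly $p(\Lambda)$. For an individual pair $(A,O)$, the exponent has order $\log(AO)$ and is determined up to an additive term of order $\log\log(AO)$. At $O=1$ and $\theta=1$, the formula for $p$ reduces to the open-loop planning exponent of \citet{bubeck}.

\subsection{Proof Sketch}

The upper bound rests on two lemmas. They concern a phase with $\eps\le\xi$ and hold on an event of probability at least $1-\delta/K$, defined in Appendix~\ref{app:event}.

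\begin{lemma}[Valid Certificates]\label{lem:cert}
Every certificate satisfies $\chi_i\ge\bar w$ and $J_c(\sigma)\le d+\chi_i$. If $\Delta_l\le\xi$, then also $\chi_i\le\eps+\Delta_l+2w+2\eta_i$.
\end{lemma}

\begin{lemma}[Progress]\label{lem:progress}
If $\Delta_l\le\xi$, then some certificate used in the phase is at most $17(\eps+\Delta_l)$.
\end{lemma}

\paragraph{Optimality.} The proposal is played with probability $\eps/(2\chi_i)$, so the part of its gap due to its width costs at most $\eps/2$. For the same reason, the certificates of the probes add up to about $K\eps/2$. If all certificates were large, this sum would exceed what the visit counts allow. This gives Lemma~\ref{lem:progress}, and hence a good anchor for the next phase.

\paragraph{Constraint.} The proposal adds at most $\eps/2$ to the violation, which the anchor's slack absorbs. Rollouts are used only for a cost of range $\gamma^l$, so certification does not worsen the exponent.

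\paragraph{Lower bound.} We embed a function on $(\cO\times\cA)^l$ in a CPOMDP with a stable filter. The function is built recursively from two types of trees with different optimal values. Moment matching makes the types indistinguishable until a $1/\mathrm{polylog}(AO)$ fraction of the actions has been explored after some single observation. Since observations are uniform, each level multiplies the required number of episodes by $AO/\mathrm{polylog}(AO)$. Details are in Appendix~\ref{app:lower}.

\section{Conclusion \& Future Work}

A CPOMDP can be learned from rollouts with every iterate feasible and with a vanishing optimality gap. Filter stability determines the speed of learning and is not needed for safety.

Feasibility here refers to the expected cost of each episode's mixture, and its components need not be feasible separately. The hard instances have latent spaces that grow with $K$, so faster rates may hold for fixed $|\mathcal S|$. We have not determined the exact exponent for each pair $(A,O)$, nor the optimal dependence on $1-\gamma$. The constants are not tuned, and we report no experiments.

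\begin{thebibliography}{99}
\small
\bibitem[Altman(1999)]{altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem[Anjarlekar et~al.(2025)]{anjarlekar} A. Anjarlekar, S. R. Etesami, R. Srikant. Scalable policy-based RL algorithms for POMDPs. arXiv:2510.06540.
\bibitem[Brafman and Tennenholtz(2002)]{brafman} R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 2002.
\bibitem[Bubeck and Munos(2010)]{bubeck} S. Bubeck, R. Munos. Open loop optimistic planning. \emph{COLT}, 2010.
\bibitem[Bura et~al.(2022)]{bura} A. Bura et al. DOPE: doubly optimistic and pessimistic exploration for safe reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Cayci et~al.(2024)]{cayci} S. Cayci, N. He, R. Srikant. Finite-time analysis of natural actor-critic for POMDPs. \emph{SIAM J. Math. Data Sci.}, 2024.
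\bibitem[Dann et~al.(2019)]{dann} C. Dann, L. Li, W. Wei, E. Brunskill. Policy certificates: towards accountable reinforcement learning. \emph{ICML}, 2019.
\bibitem[Efroni et~al.(2020)]{efroni} Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189.
\bibitem[Huang et~al.(2026)]{huang} J. Huang, Z. Zhang, A. Velasquez, N. D. Bastian, J. Liu. Finite-time convergence and regret guarantees for neural reinforcement learning in POMDPs. arXiv:2611.07069.
\bibitem[Jordan and Kamgarpour(2026)]{jordan} P. Jordan, M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024.
\bibitem[Kara and Y\"uksel(2022)]{kara} A. Kara, S. Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{JMLR}, 2022.
\bibitem[Kearns and Singh(2002)]{kearns} M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 2002.
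\bibitem[Khonji et~al.(2019)]{khonji} M. Khonji, A. Jasour, B. Williams. Approximability of constant-horizon constrained POMDP. \emph{IJCAI}, 2019.
\bibitem[Krishnamurthy et~al.(2016)]{krishnamurthy} A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.
\bibitem[Lanzenberger and Maurer(2020)]{lanz} D. Lanzenberger, U. Maurer. Coupling of random systems. \emph{TCC}, 2020.
\bibitem[Lee et~al.(2018)]{lee} J. Lee, G.-H. Kim, P. Poupart, K.-E. Kim. Monte-Carlo tree search for constrained POMDPs. \emph{NeurIPS}, 2018.
\bibitem[Li et~al.(2023)]{li} D. Li, R. Huang, C. Shen, J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. arXiv:2306.06265.
\bibitem[Liu et~al.(2021)]{liu21} T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. arXiv:2106.02684.
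\bibitem[Liu et~al.(2024)]{liu24} J. Liu, Y. Li, R. Wang, L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. \emph{NeurIPS}, 2024.
\bibitem[Maurer et~al.(2007)]{mpr} U. Maurer, K. Pietrzak, R. Renner. Indistinguishability amplification. \emph{CRYPTO}, 2007.
\bibitem[M\"uller et~al.(2024)]{muller} A. M\"uller, P. Alatur, V. Cevher, G. Ramponi, N. He. Truly no-regret learning in constrained MDPs. arXiv:2402.15776.
\bibitem[Raskhodnikova et~al.(2009)]{rrss} S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 2009.
\bibitem[\v{S}palek(2008)]{spalek} R. \v{S}palek. A dual polynomial for OR. arXiv:0803.4516.
\bibitem[Tran et~al.(2026)]{tran} N. P. Tran et al. Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933.
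\bibitem[Zaccaria et~al.(2026)]{zaccaria} V. Zaccaria, P. Jordan, T. Ni, G. A. Susto, M. Kamgarpour. Finite-time guarantees for constrained reinforcement learning under partial observability. arXiv:2610.21548.
\end{thebibliography}

\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}

Generate the true process by drawing $y_t\sim P(\cdot\mid h_t,a_t)$ at each step. This gives the correct law of $(h_t,a_t,y_t)$ for every $t$, and hence the correct values. Run the killed process alongside it. While the two agree, give them the same action and couple their outcomes maximally. At such a step the killed process dies with probability $\zeta(x_t)$. It survives with a different outcome with probability
\[
\sum_y\big[\uP(y\mid x_t)-P(y\mid h_t,a_t)\big]_+\le\beta(x_t),
\]
by admissibility and convexity. Call the latter event a \emph{split}. No split occurs at step $-1$. After a split or a death, the processes continue independently. Let $S$ be the step of the split, with $S=\infty$ if there is none. Then $\Pr(S=t)\le\E_\pi\beta(x_t)$, so $S\ge l$ and $\E\omega_S\le\Delta_l$.

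Let $U_t$ and $\underline U_t$ be the reward (or cost) bits of the true and killed processes. They agree for $t<\min\{S,T\}$, and $\underline U_t=0$ for $t\ge T$. Therefore
\[
\underline U_t-\one\{S\le t\}\le U_t\le\underline U_t+\one\{T\le t\}+\one\{S\le t\}.
\]
Multiply by $(1-\gamma)\gamma^t$, sum over $t\ge0$, and take expectations. Since $(1-\gamma)\sum_{t\ge0}\gamma^t\one\{T\le t\}=\omega_T$, and likewise for $S$, this gives (a). Summing only over $t<l$, where $\one\{S\le t\}=0$, gives (b).

If $S<\infty$, then $T>S$. Hence
\[
\omega_T\le\omega_S+\gamma^H+\sum_{t=-1}^{H-1}\omega_t\one\{T=t,\,S=\infty\}.
\]
Since $\Pr(T=t,S=\infty)\le\E_\pi\zeta(x_t)$, part (c) follows. \qed

\subsection{Proof of Proposition~\ref{prop:opt}}

The mixture $\pi'=(1-\Delta_l/\xi)\pi^\star+(\Delta_l/\xi)\tilde\pi$ has $J_c(\pi')\le d-\Delta_l$ and $J_r(\pi')\ge J^\star-\Delta_l/\xi$. By Proposition~\ref{prop:transfer}(a), it is feasible for \eqref{eq:lp}, and
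\[
J_r(\sigma)+\Delta_l+w(\sigma)\ge\uJ_r(\sigma)+w(\sigma)\ge\uJ_r(\pi')+w(\pi')\ge J^\star-\Delta_l/\xi-\Delta_l .
\]
The claim follows from $\xi\le1$. \qed

\subsection{The Good Event}\label{app:event}

Fix a phase with $\eps\le\xi$. We use $|\cX|\le2(AO)^{l+1}$ and $L\ge\max\{l+2,\ 1+\log K,\ \log_2(K+1)\}$.

Let $N_k$ be the counts at the start of episode $k$. Let $\sigma_k$ be the proposal in force, $w_k$ its width, $\zeta_k$ its missing mass, and $N_k^0$ the counts from which it was computed. Call a proposal \emph{wide} if its width exceeds $4(\eps+\Delta_l)$. Call episode $k$ \emph{fresh} if $N_k(x)\le2N_k^0(x)$ for all $x$. Both properties are determined before the episode starts. Let $F$ be the set of fresh probes of wide proposals. For a probe $k$, set
\[
Y_k:=\sum_{t=-1}^{H-1}\omega_t\zeta_k(x_t)\in[0,2\Gamma].
\]
The good event is the intersection of the following.
\begin{enumerate}[label=(E\arabic*)]
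\item Every lower kernel computed in the phase is admissible.
\item $|\bar Z_i-\E_\sigma Z|\le\eta_i$ for every certificate used.
\item The certificates used in the probes sum to at least $K\eps/4-L$.
\item $\sum_{k\in F}Y_k\ge\frac12\sum_{k\in F}\E_{\sigma_k}[Y_k]-2\Gamma L$, where $\zeta_k$ is held fixed in the expectation.
\end{enumerate}

For (E1), fix $x$ and $y$. The first visit to $x$ in a probe is a stopping time $\tau$ of the observation--action process, and the actions depend only on that process. So, given the earlier episodes and $(h_\tau,a_\tau)$, the recorded outcome has law $P(\cdot\mid h_\tau,a_\tau)$. The successive variables $\one\{y_\tau=y\}-P(y\mid h_\tau,a_\tau)$ are thus martingale differences, each in an interval of length one. By the Azuma--Hoeffding inequality, the mean of the first $j$ exceeds $\sqrt{L/j}$ with probability at most $e^{-2L}$. If this happens for no $(x,y,j)$, then $\uP(\cdot\mid x)$ is dominated by the average of the laws at the recorded visits. Hence (E1) fails with probability at most $4O|\cX|Ke^{-2L}$.

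Property (E2) is automatic for $i=0$. Given a proposal, its probes are i.i.d., so for $i\ge1$ Hoeffding's inequality gives failure probability at most $2e^{-2iL/(i+1)}\le2e^{-L}$. There are at most $K^2$ choices of a proposal and an index $i\ge1$.

For (E3) and (E4), let $X_k\in[0,1]$ be adapted, with conditional means $\mu_k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_k(\mu_k/2-X_k)$ is a supermartingale. Thus $\sum X_k\ge\frac12\sum\mu_k-L$ except with probability $e^{-L}$. For (E3), let $X_k$ be the certificate if $k$ is a probe and zero otherwise, so that $\mu_k=\eps/2$. For (E4), take $X_k=\one\{k\in F\}Y_k/(2\Gamma)$, and condition also on whether $k$ is a probe.

The total failure probability is at most $5(AO)^{l+2}K^2e^{-L}\le\delta/K$. Summed over all phases, it is at most $\delta$.

\subsection{Proof of Lemma~\ref{lem:cert}}

Since $\bar w\le1$, we have $\chi_i\ge\bar w$. Since $\gamma^H\le\eps$,
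\[
J_c^<(\sigma)+\E_\sigma Z\le J_c(\sigma)\le J_c^<(\sigma)+\E_\sigma Z+\eps .
\]
Put $U=\uJ_c^<(\sigma)+w+\bar Z_i+\eta_i+\eps$. Proposition~\ref{prop:transfer}(b) and (E2) give
\[
J_c(\sigma)\le U\le J_c(\sigma)+w+2\eta_i+\eps .
\]
The left inequality and $J_c\le1$ imply $J_c(\sigma)\le d+\chi_i$. If $\Delta_l\le\xi$, then $\sigma$ solves \eqref{eq:lp}, so $J_c(\sigma)\le d+w+\Delta_l$ by Proposition~\ref{prop:transfer}(a). The right inequality then gives the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:progress}}

Put $B:=O^2\Gamma^2D_lL^3/\eps$. By \eqref{eq:par}, $K\eps=3136B$. So by (E3), the certificates of the probes sum to at least $783B$. Suppose that every certificate used exceeds $17(\eps+\Delta_l)$. We show that the same sum is at most $763B$.

\emph{Step 1: from certificates to widths.} Lemma~\ref{lem:cert} now gives $\chi_i\le\frac{17}{16}(2w+2\eta_i)$ for every certificate used. By the choice of $n$, we have $\eta_{n-1}\le\bar w$ and $\sum_{i<n}\eta_i\le2n\eta_{n-1}$. So the probes of one proposal contribute at most $7n\bar w$.

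If a proposal receives all of its $n$ probes, then
\[
17(\eps+\Delta_l)<\chi_{n-1}\le\eps+\Delta_l+4\bar w,
\]
so $\bar w=w$ and the proposal is wide. Only the last proposal can be incomplete, and it contributes at most $7(1+L/\eps)\le14B$. The sum of certificates is therefore at most $7W+14B$, where $W$ is the sum of $w_k$ over all probes of wide proposals.

\emph{Step 2: probes that are not fresh.} If a proposal has such a probe, then $N(x)+1$ at least doubles during its lifetime for some $x$. This happens for at most $|\cX|\log_2(K+1)\le|\cX|L$ proposals. The first probe of a proposal is fresh, so a wide proposal has at most $n-1\le\gamma^{2l}L/w^2$ probes that are not. Their total contribution to $W$ is at most
\[
\gamma^{2l}|\cX|L^2/\eps\le D_lL^2/\eps\le B .
\]

\emph{Step 3: fresh probes.} Let $W_F=\sum_{k\in F}w_k$, so that $|F|\eps\le W_F/4$. For $k\in F$, Proposition~\ref{prop:transfer}(c) gives $\E_{\sigma_k}[Y_k]\ge w_k-\Delta_l-\eps\ge\frac34w_k$. By (E4),
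\begin{equation}\label{eq:Ylow}
\sum_{k\in F}Y_k\ge\tfrac38W_F-2B .
\end{equation}
In the other direction, $|\mathcal Y|=4O$ and freshness give
\[
\zeta_k(x)\le\min\Big\{1,\,4O\sqrt{L/N_k^0(x)}\Big\}\le7O\sqrt{L/(N_k(x)+1)} .
\]
Indeed, $N_k(x)+1\le3N_k^0(x)$ if $N_k^0(x)\ge1$, and $N_k(x)=0$ otherwise.

Let $\nu_k(x)=\gamma^{-|x|}\sum_{t=-1}^{H-1}\omega_t\one\{x_t=x\}$, computed on probe $k$. The steps $t<l$ visit at most $l+1$ distinct pairs, each with $\nu_k=1$. The remaining values of $\nu_k$ sum to at most $\Gamma$. Hence $\sum_x\nu_k(x)^2\le l+1+\Gamma^2\le L\Gamma^2$. Each probe that visits $x$ increments $N(x)$, so
\[
\sum_{k\in F}\ \sum_{x:\nu_k(x)>0}\frac{\gamma^{2|x|}}{N_k(x)+1}\le D_l(1+\log K)\le D_lL .
\]
The Cauchy--Schwarz inequality now gives
\[
\sum_{k\in F}Y_k\le7O\sqrt L\,\sqrt{|F|L\Gamma^2}\,\sqrt{D_lL}=7\sqrt{|F|\eps B}\le\tfrac72\sqrt{W_FB}\le\tfrac18W_F+\tfrac{49}2B .
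\]
With \eqref{eq:Ylow}, this yields $W_F\le106B$. Thus $W\le107B$ and $7W+14B\le763B$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the good events of all phases.

\emph{(a)} A phase with $\eps>\xi$ plays the baseline. Consider any other phase. The inequality $J_c(\sigma^\circ)\le d+\chi^\circ$ holds initially and is preserved, by Lemma~\ref{lem:cert}. If $\lambda<1$, then $J_c(\bar\pi)-d\le\chi^\circ-\lambda\xi=-\eps$. If $\lambda=1$, then $J_c(\bar\pi)-d\le-\xi\le-\eps$. Since $\chi_i\ge\eps$, we have $\alpha\le1/2$, and
\[
J_c(\pi^k)-d\le-(1-\alpha)\eps+\alpha\chi_i\le0 .
\]

\emph{(b)} The bound is trivial if one of its four summands exceeds $\xi$, so assume that none does. Lemma~\ref{lem:progress} for phase $m-1$ gives $\chi^\circ\le17(\eps_{m-1}+\Delta_{l_{m-1}})$. The width of $\sigma^\circ$ is at most $\chi^\circ$. By Proposition~\ref{prop:opt},
\[
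J^\star-J_r(\bar\pi)\le\chi^\circ+\frac{3\Delta_{l_{m-1}}}\xi+\lambda\le\frac{34\eps_{m-1}+37\Delta_{l_{m-1}}+\eps_m}\xi .
\]
For the current proposal, Proposition~\ref{prop:opt} and $w\le\chi_i$ give
\[
\alpha\big(J^\star-J_r(\sigma)\big)\le\frac{\eps_m}2+\frac{3\Delta_{l_m}}{2\xi}.
\]
The sum of the two right-hand sides bounds $J^\star-J_r(\pi^k)$. Multiplying by $\Gamma$ and using $\xi=(1-\gamma)\xi^o\le1$ completes the proof. \qed

\subsection{Proofs of the Corollaries}

\emph{Corollary~\ref{cor:rate}.} Fix a phase and let $t=\log K/\log(AO/\theta^2)$, so that $l=\lceil t\rceil$. Then $(\gamma\theta)^t\le K^{-1/p}$, and $\Delta_l\le C_0\Gamma K^{-1/p}$. Moreover,
\[
(\gamma^2AO)^t=K(\gamma\theta)^{2t}\le K^{1-2/p}.
\]
Since $K^{1-2/p}\ge1$ and $l<t+1$, every $j\le l$ satisfies $(\gamma^2AO)^j\le AO\,K^{1-2/p}$. Hence $D_l\le L(AO)^2K^{1-2/p}$ and $\eps\le56AO^2\Gamma L^2K^{-1/p}$. Also $(AO)^l\le AO\,K$, so $L$ is logarithmic. An episode $k$ of phase $m\ge2$ has $k/4\le K_{m-1}<K_m\le k+1$, and Theorem~\ref{thm:main} applies. The bound is trivial in phase $1$. \qed

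\emph{Corollary~\ref{cor:unknown}(a).} First apply Corollary~\ref{cor:rate}, with failure probability $\delta/2$, to the problem with reward $1-c$, cost $0$ and threshold $\Gamma$. Assumption~\ref{ass:filter} still holds, and any policy is a baseline with margin $\Gamma$. The explicit bounds above give a computable $K_0$ of the stated size at which the gap is at most $\xi^o/2$. In the original problem, $\pi^{K_0}$ then has cost at most $\min_\pi V_c^\pi+\xi^o/2\le d^o-\xi^o/2$. Restart Algorithm~\ref{alg} with this baseline, margin $\xi^o/2$ and failure probability $\delta/2$. For $k\ge2K_0$ we have $k-K_0\ge k/2$, which gives \eqref{eq:rate}. \qed

\emph{Corollary~\ref{cor:unknown}(b).} Let $M=\lceil\log_2K\rceil+1$ and $K'=\lfloor K/(2M)\rfloor$. If $K'<3$, play and return the baseline. Otherwise, for each $l<M$, run Algorithm~\ref{alg} for $K'$ episodes with constant window $l$ and failure probability $\delta/(2M)$. Then replay its last policy for $K'$ rollouts of length $\lceil\Gamma\log K\rceil$. Return the candidate with the largest empirical discounted reward.

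By Theorem~\ref{thm:main}(a), all of these policies are feasible. By Hoeffding's inequality, the selection loses $\lesssim\Gamma K^{-1/2}$ with probability at least $1-\delta/2$. For every $\theta$, the window $\lceil\log K/\log(AO/\theta^2)\rceil$ is among those tried. Theorem~\ref{thm:main}(b) and the bounds on $D_l$ and $\Delta_l$ above give \eqref{eq:rate} for that candidate. \qed

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{Embedding a Function in a CPOMDP}

Let $\cA=\{1,\dots,A\}$. Fix $l\ge1$, a number $\vartheta\in(0,\theta]$ with $\vartheta^l\le\xi^o$, and a function $f:(\cO\times\cA)^l\to\{0,1\}$.

A latent state is a pair $(z,\iota)$. The bit $\iota$ is fair and is redrawn at every step. The record $z$ lies in $\cH_0\cup\dots\cup\cH_l\cup(\{\bot\}\times\cO)$, and the observation is its last symbol. Initially $z$ is uniform on $\cH_0$. After action $a$, a uniform $o$ is drawn. If $z\in\cH_t$ with $t<l$, the record becomes $(z,a,o)$ with probability $\vartheta$. In all other cases it becomes $(\bot,o)$.

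The new observation is independent of the old state. So the belief update on records is
\[
b\mapsto\vartheta\,\Phi_{a,o}b+(1-\vartheta)\,\delta_{(\bot,o)},
\]
where $\Phi_{a,o}$ is the push-forward under a deterministic map and $\delta_{(\bot,o)}$ is a point mass. The bit $\iota$ is independent of the history and of $z$. Hence Assumption~\ref{ass:filter} holds.

At $z\in\cH_0$, action $1$ has reward $1$ and cost $2\xi^o$, and the other actions have reward and cost $0$. All other rewards are $0$. At $z=(o_0,a_0,\dots,o_l)\in\cH_l$, action $a_l$ costs $\iota\,(1-f(o_1,a_1,\dots,o_l,a_l))$. At all remaining records the cost is $\iota$. Set $d^o=\xi^o+\gamma\Gamma/2$. Always playing action $2$ is a baseline with margin $\xi^o$, whatever $f$ is.

Let $G(\pi)=\E_\pi f(o_1,a_1,\dots,o_l,a_l)$ and $G^\star=\max_\pi G(\pi)$. Then
\[
V_r^\pi=\Pr\nolimits_\pi(a_0=1),\qquad V_c^\pi-d^o=2\xi^oV_r^\pi-\xi^o-\tfrac12(\gamma\vartheta)^lG(\pi).
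\]
As $f$ ignores $a_0$, we get $V^\star=\frac12+(\gamma\vartheta)^lG^\star/(4\xi^o)$, which is at most $1$. Therefore every policy satisfies
\begin{equation}\label{eq:loss}
V^\star-V_r^\pi+\frac{V_c^\pi-d^o}{2\xi^o}=\frac{(\gamma\vartheta)^l}{4\xi^o}\big(G^\star-G(\pi)\big).
\end{equation}
It suffices to bound $\E[G^\star-G(\hat\pi)]$ from below for a random $f$.

Observations are i.i.d.\ uniform. The only feedback in an episode that depends on $f$ is $c_l$, a Bernoulli variable with mean $(1-\vartheta^lf)/2$. The divergence from its law at $f=0$ to its law at $f=1$ is
\begin{equation}\label{eq:kl}
\mathrm{KL}=-\tfrac12\log(1-\vartheta^{2l})\le\vartheta^{2l}.
\end{equation}

\subsection{The Exponent $p(\max\{A,O\})$}\label{app:simple}

This step is the usual bandit argument, with $C$ contexts and $M\ge2$ arms. If $A\ge O$, use one context and the arms $(a_1,\dots,a_l)$. Otherwise use the contexts $(o_1,\dots,o_l)$ and the arms $a_l$. In both cases $CM\ge\Lambda^l$, where $\Lambda=\max\{A,O\}$. Choose one good arm per context, uniformly and independently, and let $f$ indicate that the good arm was played. Then $G^\star=1$.

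Fix a context $v$ and the good arms of the other contexts. Let $\mathbb Q_j$ be the law of the interaction when arm $j$ is good in $v$, and $\mathbb Q_0$ the law when no arm is. Context $v$ occurs at most $K/C$ times in expectation, so \eqref{eq:kl} gives $\sum_j\mathrm{KL}(\mathbb Q_0\|\mathbb Q_j)\le K\vartheta^{2l}/C$. By the inequalities of Pinsker and Jensen, the probability that $\hat\pi$ plays the good arm in context $v$ has mean at most
\[
\frac1M+\sqrt{\frac{K\vartheta^{2l}}{2CM}}\le\frac34,\qquad\text{provided }8K\le(\Lambda/\vartheta^2)^l .
\]
Then \eqref{eq:loss} has mean at least $(\gamma\vartheta)^l/(16\xi^o)$.

Taking $\vartheta=\theta$ and the least $l$ with $8K\le(\Lambda/\theta^2)^l$ gives the exponent $\log(\Lambda/\theta^2)/\log(1/(\gamma\theta))$. Taking $l=1$ and $\vartheta=1/(2\sqrt K)$ gives the exponent $2$. For large $K$, both choices satisfy $\vartheta\le\theta$ and $\vartheta^l\le\xi^o$. This proves the bound with exponent $p(\Lambda)$.

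Now put $s=\lceil\log_2(AO)\rceil$. If $\min\{A,O\}<288s^4$, then $\Lambda\ge AO/(288s^4)$, and $p_-=p(\Lambda)$ satisfies both inequalities of Theorem~\ref{thm:lower}. From here on we assume $\min\{A,O\}\ge288s^4$. Then $2^s\ge288^2s^8$, which forces $s\ge48$. Set
\[
\vartheta=\theta,\qquad q:=\lfloor A/(48s^3)\rfloor\ge6s .
\]

\subsection{Two Tools}

The first tool is a variant of the dual polynomial for OR of \citet{spalek}. Its use to hide a quantity from a small sample follows the moment-matching method of \citet{rrss}.

\begin{lemma}\label{lem:moment}
There are exchangeable laws $\nu_0,\nu_1$ on $\{0,1\}^A$ with $\nu_1(\mathbf 0)=0$ and $\nu_0(\mathbf 0)\ge1-7/s$, whose marginals on $3q$ coordinates are within $4^{-s}$ in total variation.
\end{lemma}

\begin{proof}
Let $I=\{0,1\}\cup\{si^2:1\le i\le2s\}$, and put $\psi_x=\prod_{x'\in I\setminus\{x\}}(x-x')^{-1}$ for $x\in I$. By Lagrange interpolation, $\sum_x\psi_xx^j=0$ for $0\le j\le2s$. The numbers $\psi_0$ and $\psi_1$ have opposite signs. Using $\prod_{j\le2s,\,j\ne i}|i^2-j^2|=(2s-i)!\,(2s+i)!/(2i^2)$, where $j$ ranges over positive integers, we find
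\[
\frac{|\psi_{si^2}|}{|\psi_0|}=\frac2{si^2-1}\cdot\frac{((2s)!)^2}{(2s-i)!\,(2s+i)!}\le\frac4{si^2}.
\]
These ratios sum to at most $7/s$. Let $\mu_0$ be proportional to $|\psi|$ on the points where $\psi$ has the sign of $\psi_0$, and let $\mu_1$ be proportional to $|\psi|$ on the other points. The two laws have the same moments up to order $2s$. Also $\mu_1(0)=0$ and $\mu_0(0)\ge1-7/s$.

To sample from $\nu_\tau$, draw $W\sim\mu_\tau$ and then a uniform vector with $W$ ones. Here $W\le4s^3\le A$. By exchangeability, it suffices to compare the laws of the number $Y$ of ones among $3q$ fixed coordinates. For $i\le3q$,
\[
\E\binom Yi=\binom{3q}i\,\E\frac{W(W-1)\cdots(W-i+1)}{A(A-1)\cdots(A-i+1)}\le\Big(\frac{12qs^3}A\Big)^i\le4^{-i}.
\]
These moments coincide under $\nu_0$ and $\nu_1$ for $i\le2s$. Since $\Pr(Y=y)=\sum_i(-1)^{i-y}\binom iy\E\binom Yi$, the two laws of $Y$ are at $\ell_1$ distance at most $\sum_{i>2s}2^i4^{-i}=4^{-s}$.
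\end{proof}

The second tool is known \citep{mpr,lanz}, and we include its short proof. A \emph{system} runs for a fixed finite number of rounds. In each round it takes an input $a$ and returns an output $y$, both from finite sets. It is described by the probability $Q(e)$ of the outputs of each partial transcript $e$ given its inputs. A nonnegative function $Q$ describes a system exactly when $Q(\emptyset)=1$ and $\sum_yQ(e,a,y)=Q(e)$ for all $e,a$. Two systems are \emph{$\rho$-close} if, under every adaptive choice of inputs, their transcripts are within $\rho$ in total variation.

\begin{lemma}\label{lem:systems}
If $Q_0$ and $Q_1$ are $\rho$-close with $0<\rho<1$, then there are systems $Q,Q_0',Q_1'$ such that $Q_\tau=(1-\rho)Q+\rho Q_\tau'$ for $\tau=0,1$.
\end{lemma}

\begin{proof}
Put $\phi=\min\{Q_0,Q_1\}$ on complete transcripts, and $\phi(e)=\min_a\sum_y\phi(e,a,y)$ on partial ones. Backward induction gives $\phi\le Q_\tau$. Under the strategy that picks the minimizing inputs, the total variation distance is $1-\phi(\emptyset)$, so $\phi(\emptyset)\ge1-\rho$. Let $Q$ answer input $a$ after $e$ with probabilities proportional to $\phi(e,a,y)$, and arbitrarily if these all vanish. Forward induction gives $\phi(\emptyset)Q(e)\le\phi(e)$. Hence $Q_\tau'=(Q_\tau-(1-\rho)Q)/\rho$ is nonnegative, and it satisfies the linear conditions for a system.
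\end{proof}

\subsection{The Recursive Construction}

A \emph{tree} of height $j$ and type $\tau\in\{0,1\}$ is a random function from $(\cO\times\cA)^j$ to $\{0,1\}$. At height $0$ it is the constant $\tau$. At height $j+1$, draw a matrix $X\in\{0,1\}^{\cO\times\cA}$ with independent rows of law $\nu_\tau$. If $\tau=0$, condition on at most $14O/s$ rows being nonzero. Below each $(o,a)$, attach an independent tree of height $j$ and type $X_{o,a}$.

The optimal value of a tree is the average over $o$ of the maximum over $a$ of the optimal values of its subtrees. By induction, with probability one,
\begin{equation}\label{eq:value}
G^\star=1\ \text{ for type }1,\qquad G^\star\le1-(1-14/s)^j\ \text{ for type }0 .
\end{equation}

In a \emph{visit} to a tree of height $j$, the learner receives a uniform observation and answers with an action, $j$ times in turn. It then receives a Bernoulli bit with mean $(1-\theta^lf)/2$, where $f$ is the value of the leaf reached. A tree drawn once and visited a fixed number of times is a system. Take $l$ large enough that $\theta^l\le\min\{\xi^o,1/A\}$, and set
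\[
n_j:=\lfloor\theta^{-2l}/A^2\rfloor\,(qO)^j\ge1 .
\]

\begin{lemma}\label{lem:rec}
With $n_j$ visits, the trees of height $j$ and types $0$ and $1$ are $(1/A)$-close.
\end{lemma}

\begin{proof}
For $j=0$, Pinsker's inequality and \eqref{eq:kl} bound the distance by $\sqrt{n_0\theta^{2l}/2}\le1/A$.

Assume the claim for $j$, and consider $n_{j+1}$ visits at height $j+1$. First drop the conditioning in type $0$. By Hoeffding's inequality, this changes the law of $X$ by at most $e^{-98O/s^2}\le4^{-s}$ in total variation.

Given $X$, the subtrees are independent systems. By Lemma~\ref{lem:systems}, each can be implemented as follows. With probability $1-1/A$, independently of everything else, it is \emph{masked} and answers its first $n_j$ visits by a system that does not depend on its type. Otherwise it answers them by a system that may depend on its type. Later visits are answered from the true conditional law given its type and its transcript so far.

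A simulator can therefore run the whole interaction while reading the entry $X_{o,a}$ only if that subtree is unmasked or receives more than $n_j$ visits. Draw the masks and the first observations of all visits in advance. They are independent of $X$, and for each $o$:
\begin{itemize}
\item The number of visits that begin with $o$ is binomial with mean $qn_j$. By the Chernoff bound, it exceeds $2qn_j$ with probability at most $e^{-q/3}\le4^{-s}$.
\item The number of unmasked subtrees in row $o$ exceeds $q$ with probability at most $\binom AqA^{-q}\le1/q!\le4^{-s}$.
\end{itemize}
Outside these events, the simulator reads at most $3q$ entries of each row.

The rows are independent and exchangeable. So reading new entries adaptively has the same law as reading the entries of each row from left to right. By Lemma~\ref{lem:moment}, the first $3q$ columns have laws within $O\,4^{-s}$ under the two types. Altogether, the transcripts are at distance at most
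\[
(3O+1)\,4^{-s}\le\frac{4O}{(AO)^2}\le\frac1A .\qedhere
\]
\end{proof}

\subsection{Completing the Proof}

Choose $a^*\in\{1,2\}$ uniformly. Let $f_1,f_2$ be independent trees of height $l-1$, where $f_{a^*}$ has type $1$ and the other has type $0$. Define $f(o_1,a_1,\cdot)=f_{a_1}(\cdot)$ for $a_1\in\{1,2\}$, and $f=0$ for all other $a_1$. Then $G^\star=1$.

Suppose that $K\le n_{l-1}$. Changing the two types one at a time and applying Lemma~\ref{lem:rec}, we see that the laws of $\hat\pi$ under $a^*=1$ and $a^*=2$ are within $2/A\le1/2$. So the probability that $\hat\pi$ plays $a_1=a^*$ has mean at most $3/4$. By \eqref{eq:value},
\[
\E[G^\star-G(\hat\pi)]\ge\tfrac14(1-14/s)^l,
\]
and \eqref{eq:loss} has mean at least $(\gamma\theta(1-14/s))^l/(16\xi^o)$.

The least $l$ with $K\le n_{l-1}$ differs from $\log K/\log(qO/\theta^2)$ by a bounded amount. For large $K$ it satisfies $\theta^l\le\min\{\xi^o,1/A\}$. The lower bound therefore holds with exponent
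\[
p'=\frac{\log(qO/\theta^2)}{\ell-\log(1-14/s)},\qquad\text{where }\ell:=\log\frac1{\gamma\theta}.
\]
Since $qO\ge AO/(96s^3)$ and $-\log(1-14/s)\le28/s$,
\[
p'\ge\frac{\log(AO/\theta^2)}\ell-\frac{\log(96s^3)}\ell-\frac{28\log(AO/\theta^2)}{s\,\ell^2}.
\]
The second term is of order $\log\log(8AO)$, and the third is bounded in terms of $\gamma$ and $\theta$. Together with Appendix~\ref{app:simple}, this proves Theorem~\ref{thm:lower} with $p_-=\max\{p',p(\max\{A,O\})\}$. \qed

\end{document}
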